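\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem*{examp}{Example}
\newtheorem*{note}{Note}
\numberwithin{equation}{section}

\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title[Strong recovery via spanning trees and erasures]{Strong recovery in group synchronization via spanning trees and erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In group synchronization, the vertices of a graph carry unknown elements of a finite group, and each edge reports a noisy version of the difference between its endpoints. Stich proved that, with high probability, all the differences can be recovered on complete digraphs when the noise stays away from one critical value, and that this is impossible on graphs of bounded degree unless the noise decays quickly. We give simpler proofs of both theorems. The first follows from the arithmetic--geometric mean inequality applied to edge-disjoint spanning trees, with no voting, concentration inequality or enumeration of cuts. The second follows by viewing the noise as erasure, with no analysis of an optimal estimator.
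\end{abstract}

\maketitle

\section{Introduction}

Let $\fG$ be a finite group, and suppose that each vertex $v$ of a finite directed graph carries an unknown label $x(v)\in\fG$. On every edge $(u,v)$ we observe the difference $x(u)^{-1}x(v)$, corrupted by noise. The question of strong recovery is whether all of the true differences can be found at once, with probability tending to one as the graph grows.

As an illustration, take $\fG=\Z/2\Z$ and the complete digraph on $\{1,2,3\}$. The differences on $(1,2)$ and $(1,3)$ determine all the others, since their sum is the difference between $2$ and $3$. The two edges leaving $2$ have the same property, and so do the two edges leaving $3$. Thus the six edges hold three separate descriptions of the answer. On the other hand, if the observations on all edges at vertex $1$ are replaced by fair coin tosses, then $x(1)$ can only be guessed. Our two proofs develop these two remarks.

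Stich \cite{Stich} proved a positive theorem for complete digraphs and a negative theorem for graphs of bounded degree, and there are two established routes to positive results of this kind. The first, taken in \cite{Stich} and earlier, for cyclic groups, by Larsen, Mitzenmacher and Tsourakakis \cite{LMT}, lets paths of length two vote on each difference. It requires the distribution of a vote, a proof that the correct value is favored, and a concentration inequality. The second, taken by Abbe, Bandeira, Bracher and Singer \cite{ABBS} for $\Z/2\Z$ and by Chen, Suh and Goldsmith \cite{CSG} for general groups and channels, analyzes maximum likelihood. Up to conventions, \cite[Theorem~1]{CSG} already implies the positive theorem. On this route one must control how many wrong labelings lie at each distance from the truth, which is a question about the cuts of the graph. The negative results of \cite{Stich,LMT} are proved by reducing to the optimal estimator and constructing labelings that it likes at least as much as the true one.

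In this note we reprove both theorems of \cite{Stich}. For the positive theorem we use maximum likelihood with the standard Bhattacharyya bound (see \cite{SS}), but we remove the counting problem. One application of the arithmetic--geometric mean inequality replaces the graph by a tree, where the sum over all wrong labelings is a binomial expansion. This step is our main contribution. It is a generating function form of Karger's idea of counting small cuts by averaging over a packing of trees \cite[Section~3]{Karger}. For the negative theorem we treat the uniform part of the noise as erasure, as in the comparison with percolation made by Abbe, Massouli\'e, Montanari, Sly and Srivastava \cite[Theorem~2]{AMMSS} for weak recovery. This bounds the success probability of every estimator directly. Neither proof relies on a result from these papers.

Sections 1.1 and 1.2 fix the model and state the theorems. We prove the positive theorem in Section 2 and the negative theorem in Section 3. Section 4 records what the first proof gives beyond the stated theorem.

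\subsection{Definitions/Problem Statement}

We use the model of \cite{Stich}. In particular, the group $\fG$ is fixed, and every graph $G=(V,E)$ is finite, directed and connected. Connectedness and spanning trees are understood without regard to orientation, but $(u,v)$ and $(v,u)$ are different edges. Write
\[
q=|\fG|\ge2,\qquad p_c=1-1/q .
\]
For $x\in\fG^V$, define $\psi(x)\in\fG^E$ by $\psi(x)(u,v)=x(u)^{-1}x(v)$. Let $\cC=\psi(\fG^V)$ be the set of edge labelings obtained in this way.

\begin{defn}
The \emph{uniform observation kernel with flip probability} $p\in[0,1]$ is given, for $y,\eta\in\fG^E$, by
\[
Q(y\mid\eta)=\prod_{e\in E}Q'(y(e)\mid\eta(e)),
\qquad
Q'(g\mid a)=
\begin{cases}
1-p,& g=a,\\
p/(q-1),& g\ne a.
\end{cases}
\]
\end{defn}

\begin{defn}
A \emph{synchronization problem} $\fQ=(G,\fG,Q,\pi)$ specifies the following experiment. Draw $X\in\fG^V$ with independent coordinates of law $\pi$, set $\theta=\psi(X)$, and draw $Y$ from $Q(\cdot\mid\theta)$. An \emph{estimator} is any map $T:\fG^E\to\fG^E$.
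\end{defn}

\begin{defn}
A sequence $\{\fQ_n\}$ has the \emph{strong recovery property} if there are estimators $T_n$ with $\P(T_n(Y_n)=\theta_n)\to1$.
\end{defn}

\subsection{Main Results}

In both theorems, $\fQ_n=(G_n,\fG,Q_n,\pi_n)$, where $\pi_n$ is uniform on $\fG$ and $Q_n$ is the uniform observation kernel with flip probability $p_n$. Let $K_n$ be the complete digraph on $\{1,\dots,n\}$. It makes no difference below whether loops are included.

\begin{thm}[{\cite[Theorem~1]{Stich}}]\label{Thm1}
Suppose that $G_n=K_n$, and that for some $\beta>0$ the numbers $p_n\in[0,1]$ satisfy $|p_n-p_c|\ge\beta$ for all $n$. Then $\{\fQ_n\}$ has the strong recovery property.
\end{thm}

The group need not be abelian, and $p_n$ may lie on either side of $p_c$. As in \cite{Stich}, the estimator can be computed in polynomial time.

The \emph{degree} $\deg(v)$ counts all edges incident to $v$, and a set of vertices is \emph{independent} if no edge has both endpoints in it. We write $b_n=\omega(a_n)$ when $b_n/a_n\to\infty$.

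\begin{thm}[{\cite[Theorem~2]{Stich}}]\label{Thm2}
Suppose that the $G_n$ are simple directed graphs with all degrees at most a fixed integer $d$, and that
\begin{itemize}
\item $G_n$ has an independent set $D_n$, where $|D_n|\to\infty$,
\item $0<p_n<1/2$ for all $n$, and
\item $p_n=\omega(|D_n|^{-1/d})$.
\end{itemize}
Then $\P(T_n(Y_n)=\theta_n)\to0$ for every sequence of estimators $T_n$. In particular, $\{\fQ_n\}$ does not have the strong recovery property.
\end{thm}

The proof bounds the probability of success by $\exp(-p_n^d|D_n|)$.

\begin{examp}
Orient the edges of the $n\times n$ square grid arbitrarily, where $n\ge2$. We may take $d=4$ and let $D_n$ be a largest color class of the checkerboard coloring. Whatever the group, if $p_n<1/2$ then no estimator succeeds with probability greater than $\exp(-p_n^4n^2/2)$.
\end{examp}

\section{Synchronization on Complete Graphs}

The idea is that each spanning tree holds a full description of $\theta$, and $K_n$ contains many edge-disjoint spanning trees. The noise enters through a single number. Put $s=1-p$ and $t=p/(q-1)$. For any distinct $a,b\in\fG$,
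\begin{equation}\label{eq:rho}
\rho:=\sum_{g\in\fG}\sqrt{Q'(g\mid a)\,Q'(g\mid b)}
=2\sqrt{st}+(q-2)t=1-(\sqrt s-\sqrt t)^2 .
\end{equation}
Since $2|\sqrt s-\sqrt t|\ge|s-t|=|p-p_c|/p_c\ge|p-p_c|$, we have
\begin{equation}\label{eq:gap}
\rho\le\exp\bigl(-(p-p_c)^2/4\bigr).
\end{equation}

\begin{lemma}\label{Lemma1}
Let $G$ have $n$ vertices and $L\ge1$ edge-disjoint spanning trees, with edge sets $F_1,\dots,F_L$ and union $F$. Let $Q$ be the uniform observation kernel with flip probability $p$. Let $T$ be an estimator that reads only the observations $y\in\fG^F$ on $F$ and returns some $\eta\in\cC$ maximizing
\[
Q_F(y\mid\eta)=\prod_{e\in F}Q'(y(e)\mid\eta(e)).
\]
Then
\[
\P(T(Y)\ne\theta)\le\bigl(1+(q-1)\rho^L\bigr)^{n-1}-1 .
\]
\end{lemma}

\begin{proof}
Condition on $\theta$. For $\eta\in\cC$, let $d_i(\eta)$ be the number of edges of $F_i$ on which $\eta$ differs from $\theta$. The differences on a spanning tree can be prescribed freely, and they determine the vertex labels up to a common left factor, which $\psi$ cancels. So restriction to $F_i$ is a bijection $\cC\to\fG^{F_i}$. Hence exactly $\binom{n-1}{k}(q-1)^k$ elements $\eta\in\cC$ have $d_i(\eta)=k$, and only $\theta$ has $d_i=0$.

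Let $\eta\in\cC\setminus\{\theta\}$. If $T(y)=\eta$, then $Q_F(y\mid\theta)\le Q_F(y\mid\eta)$. Therefore
\begin{align*}
\P(T(Y)=\eta\mid\theta)
&\le\sum_{y\in\fG^F}\sqrt{Q_F(y\mid\theta)\,Q_F(y\mid\eta)}\\
&=\rho^{d_1(\eta)+\dots+d_L(\eta)}
\le\frac1L\sum_{i=1}^L\rho^{Ld_i(\eta)} .
\end{align*}
The equality holds because the sum factors over the edges of $F$, with a factor $1$ where $\eta$ and $\theta$ agree and, by \eqref{eq:rho}, a factor $\rho$ where they differ. The last step is the arithmetic--geometric mean inequality. When we sum over $\eta\ne\theta$, every $i$ contributes the same amount, and we obtain
\[
\P(T(Y)\ne\theta\mid\theta)\le\sum_{k=1}^{n-1}\binom{n-1}{k}(q-1)^k\rho^{Lk}
=\bigl(1+(q-1)\rho^L\bigr)^{n-1}-1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm1}]
Let $L=\lceil8\beta^{-2}\log n\rceil$, so that $1\le L\le n$ for large $n$. The stars $F_i=\{(i,v):v\ne i\}$, for $1\le i\le L$, are edge-disjoint spanning trees of $K_n$. By \eqref{eq:gap} we have $\rho^L\le n^{-2}$. So the estimator of Lemma \ref{Lemma1} fails with probability at most $\exp(q/n)-1$, which tends to zero.
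\end{proof}

\begin{note}
This estimator runs in polynomial time for fixed $\fG$ and $\beta$. The likelihood $Q_F(y\mid\psi(x))$ equals $s^At^{|F|-A}$, where $A$ is the number of edges of $F$ on which $\psi(x)$ agrees with $y$. So it suffices to maximize $A$ if $p_n<p_c$, and to minimize $A$ if $p_n>p_c$. Try all $q^L\le q\,n^{8\beta^{-2}\log q}$ values of $x(1),\dots,x(L)$. Once these are fixed, each edge of $F$ involves at most one of the remaining labels, so those labels can be optimized separately. Exhaustive search over logarithmically many vertices is a device from \cite{AKK}, and the algorithm of \cite{LMT} also reads only edges at such a set. The voting estimator of \cite{Stich} remains the faster algorithm, and it needs no knowledge of $\beta$ or $p_n$.
\end{note}

\section{Impossibility of Synchronization on Sparse Graphs}

When $p\le p_c$, the noise can be produced by erasing edges at random and filling in the gaps with uniform elements of $\fG$. A vertex that loses all of its edges has no effect on the observations, so its label has to be guessed.

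\begin{proof}[Proof of Theorem \ref{Thm2}]
Take $n$ large enough that $|D_n|\ge2$, drop the subscript $n$, and let $T$ be any estimator. Put $r=p/p_c$. Since $p<1/2\le p_c<1$, we have $p\le r\le1$.

Independently of $X$ and of one another, \emph{erase} the edges with probability $r$ each. Let $Y(e)$ be a fresh uniform element of $\fG$ if $e$ is erased, and let $Y(e)=\theta(e)$ otherwise. Each wrong value appears with probability $r/q=p/(q-1)$, so $(X,Y)$ has the required law. Let $H$ be the set of vertices of $D$ all of whose edges are erased.

Condition on the erased edges, the fresh elements and the labels outside $H$. This determines $Y$, and hence $T(Y)$, while the labels on $H$ remain uniform on $\fG^H$. Since $G$ is connected and $D$ is independent, every $v\in H$ has an edge to a vertex outside $D$, and the value of $\theta$ on that edge determines $X(v)$. So at most one of the $q^{|H|}$ labelings of $H$ gives $\theta=T(Y)$.

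The vertices $v\in D$ share no edges, so they belong to $H$ independently, each with probability $r^{\deg(v)}$. As $(1-1/q)\,r^{\deg(v)}\ge p_cr^d=p\,r^{d-1}\ge p^d$, we conclude that
\[
\P(T(Y)=\theta)\le\E\,q^{-|H|}
=\prod_{v\in D}\bigl(1-(1-1/q)\,r^{\deg(v)}\bigr)
\le\exp(-p^d|D|).
\]
The last hypothesis says that $p_n^d|D_n|\to\infty$, so this bound tends to zero.
\end{proof}

\section{Conclusion/Open Questions}

Edge-disjoint spanning trees make strong recovery possible, and vertices isolated by erasures prevent it. Lemma \ref{Lemma1} also gives two extensions of Theorem \ref{Thm1}. First, if we use all $n$ stars of $K_n$, then the fixed gap $\beta$ can be replaced by the condition $|p_n-p_c|\ge\sqrt{8(\log n)/n}$.

Second, Stich \cite{Stich} asked about other graphs, such as dense graphs and expanders. By a theorem of Nash-Williams \cite{NW} and Tutte \cite{Tutte}, every finite $2L$-edge-connected multigraph has $L$ edge-disjoint spanning trees. Hence Theorem \ref{Thm1} holds, with the same proof, for any graphs $G_n$ on $n$ vertices whose edge connectivity, ignoring orientation, is eventually at least $2\lceil8\beta^{-2}\log n\rceil$. Theorem \ref{Thm2} shows that it fails for expanders of bounded degree.

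Recovery conditions of both kinds appear in \cite{CSG}, so what we add here is the short derivation. Our argument for polynomial running time does not cover either extension. Is there an equally short analysis of an efficient estimator that works on every graph with edge connectivity at least a large multiple of $\log n$?

\end{document}
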